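# MEASURE THE RESISTANCE, KNOW THE EFFICIENCY: WHICH GENERATION GRAPHS RECOVER MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every symmetric generation graph yields a Fisher-consistent, energy-only contrastive loss. Consistency does not say which graph to use, or whether adding negatives leads to maximum likelihood. We answer both questions for all symmetric graphs, weighted or not, in terms of effective resistance. In fixed dimension $d$, a sequence of graphs recovers maximum likelihood if and only if an explicit ratio of resistance sums tends to zero, whatever the model. At a fixed edge scale, the cyclic bridge of GORI-CE meets this criterion exactly when $d\le 2$, while the two-dimensional torus meets it for every $d$. With optimal tuning, the worst-case efficiency of a graph is of order $\min\{1,D/d\}$, where $D$ is the doubling dimension of its resistance metric. The upper bound holds for every data density, and the lower bound for every well-conditioned one. Hence a cycle of any length gains only a constant factor over a single negative on well-conditioned data. The main tool is a lower-tail bound for the local time of a vector-valued Gaussian free field, uniform over all symmetric graphs.

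## 1 INTRODUCTION

Energy-based models are hard to fit by maximum likelihood because their normalizing constants are unavailable. Noise-contrastive estimation (NCE) replaces the likelihood with a classification task (Gutmann & Hyvärinen, 2010). With independent negatives from a fixed noise distribution, the statistical cost of this replacement vanishes as their number grows (Ma & Collins, 2018).

Local methods avoid choosing a noise distribution by perturbing the data. Conditional NCE (CNCE) uses one perturbation (Ceylan & Gutmann, 2018), and Energy Discrepancy (ED) draws several around a hidden anchor (Schröder et al., 2023). Anonymous (2026) placed both in a framework where $J$ negatives are drawn jointly from a graph, and proposed the cycle under the name GORI-CE. That work proves Fisher consistency for every symmetric graph. It leaves open the limit $J\to\infty$ and its relation to maximum likelihood. The difficulty is that the negatives are strongly dependent, so the usual law-of-large-numbers argument does not apply.

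In this paper, we show that the effective resistances of the graph govern its statistical quality. Section 3 gives a necessary and sufficient condition for recovering maximum likelihood, together with bounds for finite pools. Section 4 determines the best efficiency of each graph, up to constants that do not depend on the dimension. Section 5 applies both results to cycles, anchors and tori.

## 2 Preliminaries and background

**Generation graphs.** Let $G$ be a finite connected graph with edge weights $c_e>0$. Let $S=\{0,\dots,J\}$ be a set of $m=J+1\ge2$ candidate vertices; the other vertices are latent anchors. Throughout, $(G,S)$ is *symmetric*: the group $\Gamma$ of automorphisms preserving $S$ and the weights acts transitively on $S$.

Vertex $0$ is placed at a data point $X_0\sim p$ in $\mathbb R^d$. The other vertices are drawn with density proportional to $\exp(-\frac1{2t}\sum_{e=\{u,v\}}c_e\|X_u-X_v\|^2)$. All data and model densities are positive. Writing $[g]:=\sum_{j\in S}g(X_j)$, the population loss of a model $q$ is

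$$\mathcal L(q)=\mathbb E_p\log\frac{[q]}{q(X_0)} .$$

**Effective resistance.** The displacements $W_j=X_j-X_0$ are independent of $X_0$. Their $d$ coordinates are independent Gaussian free fields, and

$$W_i-W_j\sim\mathcal N(0,\rho_{ij}I_d),\qquad \rho_{ij}:=tR_{ij},\qquad \rho_j:=\rho_{0j},$$

where $R_{ij}$ is the effective resistance for the conductances $c_e$.

**Efficiency.** Let $X'$ be resampled from the pool with weights $p(X_j)/[p]$. For nonconstant $f\in L^2(p)$, put

$$\mathcal E(f)=\tfrac12\mathbb E\big(f(X')-f(X_0)\big)^2,\qquad \operatorname{eff}(f)=\frac{\mathcal E(f)}{\operatorname{Var}_p f}\in[0,1],\qquad \gamma=\inf_f\operatorname{eff}(f).$$

In the family $p_\theta\propto p\,e^{\theta f}$, the number $\mathcal E(f)$ is both the curvature of the contrastive loss at $\theta=0$ and the variance of its score (Appendix A.1). So $\operatorname{eff}(f)$ is the asymptotic efficiency relative to maximum likelihood when each observation gets one pool. Averaging $B$ independent pools per observation keeps the curvature and divides the score variance by at most $B$, so it multiplies the efficiency by at most $B$. The worst-case efficiency $\gamma$ is also the spectral gap of the contrastive-divergence kernel $X_0\mapsto X'$ of Anonymous (2026).

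## 3 A resistance criterion for maximum likelihood

### 3.1 The locality index

Define

$$\Lambda:=\sum_{j\in S}(1+tR_{0j})^{-d/2},\qquad \delta:=\frac1\Lambda\sum_{j\in S}(1+tR_{0j})^{-d/2-1}.$$

Since $(1+\rho_j)^{-d/2}=\mathbb E e^{-\|W_j\|^2/2}$, the sum $\Lambda$ is a soft count of the candidates that land near the data point. The *locality index* $\delta\in(0,1)$ measures how much of this count comes from candidates that are also near vertex $0$ in resistance.

**Theorem 1 (Resistance criterion).** *Fix $d$. For any sequence of symmetric generation graphs and edge scales, the following are equivalent.*

*(a) $\delta\to0$.*

*(b) $\mathcal L(q)-\mathcal L(p)\to \mathrm{KL}(p\|q)$ for all densities $p,q$ with $\mathrm{KL}(p\|q)<\infty$.*

*(c) $\operatorname{eff}(f)\to1$ for every density $p$ and every nonconstant $f\in L^2(p)$.*

*(d) $\operatorname{eff}(f)\to1$ for one bounded density $p$ and one nonconstant $f\in L^2(p)$.*

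Statement (b) says that the loss converges to the negative log-likelihood, up to a constant that does not depend on the model. By (c) and (d), a geometry that is efficient for a single parameter of one bounded model is efficient for all parameters of all models.

### 3.2 Finite pools

The same index controls every finite graph.

**Theorem 2 (Uniform bounds).** *The following bounds hold with constants that depend on neither the graph nor the edge scale.*

*(i) Let $p$ be bounded with a finite first moment, and let $f$ be bounded with $\operatorname{Cov}_p(X_0,f(X_0))\ne0$. For every $\eta>0$,*

$$c\,\delta^{1+\eta}\le 1-\operatorname{eff}(f)\le C\,\delta^{\beta},$$

*where $\beta=\beta(d)>0$ and $c,C>0$ depend on $p,f,\eta$.*

*(ii) Let $e(t)$ be the efficiency for a coordinate of the mean of $\mathcal N(0,I_d)$. For all $0<t_1<t_2$,*

$$\left|\int_{t_1}^{t_2}\Big(e(t)-\big(1-\delta(t)\big)\Big)\frac{dt}{t}\right|\le C_d .$$

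By part (ii), $1-\delta$ is the exact efficiency for the Gaussian mean on average over a long range of scales. Part (i) also limits the rate of convergence. Hölder's inequality gives $\Lambda\le m^{2/(d+2)}(\Lambda\delta)^{d/(d+2)}$, and $\Lambda\delta\ge1$, so $\delta\ge m^{-2/(d+2)}$. In the setting of (i), no graph can therefore have an efficiency deficit below $J^{-2/(d+2)-o(1)}$.

### 3.3 The local time of the pool

The efficiency deficit is the mean square of the ratio $[fp]/[p]$, for standardized $f$. A Fourier calculation controls the numerator. The denominator is harder, because it need not concentrate. The following estimate replaces the law of large numbers.

**Proposition 3 (Lower tail of the local time).** *Let $\ell=\sum_{j\in S}e^{-\|W_j\|^2/2}$, so that $\mathbb E\ell=\Lambda$. There are $C,\alpha>0$, depending only on $d$, such that for every symmetric generation graph, every $t>0$ and every $\varepsilon\in(0,1]$,*

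$$\Pr(\ell\le\varepsilon\Lambda)\le C\varepsilon^{\alpha}.$$

If one resistance scale supplies a substantial share of $\Lambda$, a volume argument suffices. Otherwise $\Lambda$ is spread over many scales, as it is for a planar random walk. In that case we use that $j\mapsto R_{0j}$ is superharmonic on a symmetric graph, which makes separated resistance shells weakly dependent. The proposition is proved in Appendix A, and Theorems 1 and 2 in Appendix B.

## 4 Resistance dimension as a design principle

The constants above depend on $d$. To compare graphs in high dimension, we use a second invariant.

**Definition 4 (Resistance dimension).** Let $N(r)=|\{j\in S:R_{0j}\le r\}|$. The resistance dimension of $(G,S)$ is

$$D:=\max_{r>0}\log_2\frac{N(2r)}{N(r)}\in[1,\log_2m].$$

We say that $p$ has isoperimetric constant $\psi$ if $p((A\cup B)^c)\ge\psi\operatorname{dist}(A,B)\min\{p(A),p(B)\}$ for all nonempty Borel sets $A,B$.

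**Theorem 5 (Best efficiency of a graph).** *There are universal constants $c,C>0$ such that the following hold for every $d$ and every symmetric generation graph.*

*(i) For every density $p$ and every $t>0$, we have $\gamma\le CD/d$.*

*(ii) If $p=e^{-U}$ with $U\in C^2$ and $\nabla^2U\preceq\lambda I$, and $p$ has isoperimetric constant $\psi$, then for some $t>0$,*

$$\gamma\ge c\min\Big\{1,\frac{\psi^2}{\lambda}\cdot\frac Dd\Big\}.$$

If also $\nabla^2U\succeq(\lambda/\kappa)I$, one can take $\psi^2$ of order $\lambda/\kappa$ (Bakry & Ledoux, 1996). For a bounded condition number $\kappa$, we obtain

$$\sup_{t>0}\gamma\asymp\min\{1,D/d\}.$$

Thus the number of negatives matters only through $D$, up to constants. The proof is in Appendix C.

## 5 Cycles, anchors and tori

We say that a sequence *recovers maximum likelihood* if it satisfies the conditions of Theorem 1.

**Corollary 6 (Comparison of geometries).** *For unit edge weights, the following hold.*

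| Graph | $D$ | Recovers maximum likelihood as $J\to\infty$ at fixed $t$ |
|---|---|---|
| Anchor (ED) | $\log_2(J+1)$ | for no $d$ |
| Cycle (GORI-CE) | at most $3$ | if and only if $d\le2$ |
| Torus $\mathbb Z_n^2$ | of order $\log J$ | for every $d$ |

*At fixed $t$, the tori $\mathbb Z_n^k$ with fixed $k\ge3$ recover it for no $d$. With varying $t$, the anchor recovers it if and only if $t\to\infty$ and $t^{d/2}=o(J)$.*

The cycle thus follows Pólya's recurrence dichotomy. For $d\ge3$, its distant negatives return too rarely to the data. On a torus of dimension three or more, resistances are bounded, so the negatives never spread out. The two-dimensional torus avoids both failures, although it converges slowly, since its largest resistance is of order $\log J$.

In the transient case, the limit of GORI-CE is explicit.

**Corollary 7 (The limit of GORI-CE).** *Let $d\ge3$, and let $(B_j)_{j\in\mathbb Z}$ be a two-sided random walk with $B_0=0$ and $\mathcal N(0,tI_d)$ steps, independent of $X_0$. For the cycle and any bounded density $q$ with $\mathbb E_p|\log q|<\infty$,*

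$$\lim_{J\to\infty}\mathcal L(q)=\mathbb E_p\log\sum_{j\in\mathbb Z}\frac{q(X_0+B_j)}{q(X_0)}.$$

*For the Gaussian mean, the scale-averaged efficiency tends to $2/d$:*

$$\lim_{\tau\to0}\limsup_{J\to\infty}\left|\frac1{\log(1/\tau)}\int_\tau^1e(t)\frac{dt}t-\frac2d\right|=0 .$$

Both corollaries are proved in Appendix D. A single edge, which is binary CNCE, has $D=1$. By Theorem 5, a cycle of any length improves on tuned CNCE by at most a factor of order $\kappa$. This is compatible with the experiments of Anonymous (2026), which use a common displacement scale for all methods and, on real data, many pools per observation.

## 6 Related work

**Efficiency of contrastive estimators.** Ma & Collins (2018) prove asymptotic efficiency with independent global negatives. Schröder et al. (2023) show that ED approaches the likelihood when the number of negatives, and then $t$, tend to infinity. Theorem 1 covers all graphs and all joint limits, and includes the converse. Koehler et al. (2023) relate the efficiency of score matching to Poincaré constants, and Olmin et al. (2024) associate Markov kernels with NCE losses. Our use of $\mathcal E$ follows these viewpoints.

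**Multiproposal MCMC.** Pozza & Zanella (2025) bound the spectral gap by a constant times $\kappa(\log J+\log d)^2/d$, for well-conditioned targets and proposals with a common Gaussian marginal. A bound in terms of $J$ cannot distinguish a cycle from an anchor, whereas Theorem 5 is two-sided for each graph. Its lower bound uses the coupling and isoperimetry method that Andrieu et al. (2024) apply to one proposal. Glatt-Holtz et al. (2026) study infinite-proposal limits for conditionally independent clouds and Hamiltonian paths.

**Gaussian fields.** Occupation-time laws in the critical dimension are known for Brownian and fractional Brownian motion (Kallianpur & Robbins, 1953; Kôno, 1996). Proposition 3 assumes neither self-similarity nor regular volume growth. Lemma 8 is a form of local nondeterminism (Berman, 1973), and identity (1) is a finite case of Palm calculus (Last & Thorisson, 2009). Network reduction and chaining in the resistance metric are central to Ding et al. (2012). The derivative formula in Appendix B.3 is an instance of the I-MMSE relation (Guo et al., 2005).

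## 7 Conclusion

For a symmetric generation graph, the index $\delta$ decides whether the loss approaches maximum likelihood, and the dimension $D$ sets the best efficiency that tuning can reach.

Some questions remain. The exponents in Theorem 2(i) do not match, and we have not proved that the deficit is $\delta^{1+o(1)}$ at each scale. The proofs use the electrical structure of Gaussian edge factors, so they do not cover other symmetric kernels. Finally, we have not determined the asymptotic variance when each observation receives an unlimited number of pools.

## A Proof of the local-time bound

We use three standard facts about networks (Lyons & Peres, 2016; Dörfler & Bullo, 2013).

- **(N1)** Effective resistance is a metric.
- **(N2)** Integrating out the vertices outside a set $T$ gives the field of a network on $T$ with the same resistances. Its conductances satisfy $0\le c^T_{ij}\le1/R_{ij}$ and Foster's identity $\sum_{i<j}c^T_{ij}R_{ij}=|T|-1$.
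- **(N3)** Given the field on a set containing $0$, its conditional mean elsewhere is the harmonic extension.

### A.1 Changing the root

Let $\mathbb M$ be the $\sigma$-finite law of the pool when $X_0$ has Lebesgue measure. Its density is proportional to $\exp(-\frac1{2t}\sum_{i<j}c^S_{ij}\|x_i-x_j\|^2)$, so it is $\Gamma$-invariant. Let $\mathcal S$ be the $\sigma$-field of the unordered pool. For $\mathcal S$-measurable $\Phi$, transitivity gives

$$\int g(X_0)\,\Phi\,d\mathbb M=\frac1m\int[g]\,\Phi\,d\mathbb M\tag{1}$$

whenever the integrands are nonnegative or integrable. Applying (1) to $fp$ and to $p$ shows that

$$Z_f:=\mathbb E_p[f(X_0)\mid\mathcal S]=\frac{[fp]}{[p]} .$$

Hence $X_0$ and $X'$ are independent and identically distributed given $\mathcal S$, and $\mathcal E(f)=\mathbb E_p\operatorname{Var}(f(X_0)\mid\mathcal S)$. For $p_\theta\propto pe^{\theta f}$, the first two derivatives of the pool loss at $\theta=0$ are $Z_f-f(X_0)$ and $\operatorname{Var}(f(X_0)\mid\mathcal S)$. This justifies the interpretation in Section 2. If $f$ is *standardized*, meaning that it has mean $0$ and variance $1$, then

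$$1-\operatorname{eff}(f)=\mathbb E_pZ_f^2 .\tag{2}$$

### A.2 Moments and decorrelation

**Lemma 8 (Moments).** *Let $h\ge0$ be bounded and integrable. If $0\in A\subseteq S$ and $|A|\le n$, then for every $j\in S$,*

$$\mathbb E[h(X_j)\mid X_A]\le C_{h,n}\sum_{i\in A}(1+\rho_{ij})^{-d/2}.\tag{3}$$

*Consequently $\mathbb E\big[[h]^n\mid X_0\big]\le C'_{h,n}\Lambda^n$.*

*Proof.* The case $j\in A$ is trivial. Otherwise apply (N2) to $T=A\cup\{j\}$. Given $X_A$, the point $X_j$ is Gaussian with covariance $vI_d$, where

$$\frac1v=\sum_{i\in A}\frac{c^T_{ij}}t\le\frac n{\min_{i\in A}\rho_{ij}} .$$

The conditional expectation is at most $\min\{\|h\|_\infty,\|h\|_1(2\pi v)^{-d/2}\}$, which gives (3). By symmetry, the right side of (3) sums over $j$ to at most $nC_{h,n}\Lambda$. Expand $[h]^n$ and sum out its indices one at a time. □

**Lemma 9 (Decorrelation of shells).** *Let $0<r<r'$. Let $\xi$ be a linear functional of $(W_i:\rho_i\le r)$, and $\xi'$ a linear functional of $(W_j:\rho_j\ge r')$, with $i,j\in S$. Then*

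$$|\mathbb E\xi\xi'|\le\sqrt{r/r'}\,\|\xi\|_2\|\xi'\|_2 .$$

*Proof.* By independence of the coordinates and Cauchy–Schwarz, we may assume $d=1$. Let $\widetilde L$ be the Laplacian of the reduced network on $S$, and $\widetilde L^+$ its pseudoinverse. Then $R_{0j}=\widetilde L^+_{00}+\widetilde L^+_{jj}-2\widetilde L^+_{0j}$. By symmetry the diagonal of $\widetilde L^+$ is constant. Since $\widetilde L\widetilde L^+=I-\frac1m\mathbf 1\mathbf 1^\top$, we get

$$(\widetilde LR_{0\,\cdot})(j)=2/m>0\qquad(j\ne0).$$

So $j\mapsto\rho_j$ gives a nonnegative supermartingale along the network's random walk stopped at $0$.

Put $A=\{i:0<\rho_i\le r\}$ and $B=\{j:\rho_j\ge r'\}$; we may assume both are nonempty. By optional stopping, a walk started in $A$ hits $B$ before $0$ with probability at most $r/r'$. By (N3),

$$\mathbb E[W_A\mid W_B]=\Pi W_B,\qquad \mathbb E[W_B\mid W_A]=\Pi'W_A,$$

where $\Pi$ and $\Pi'$ are nonnegative matrices with row sums at most $r/r'$ and $1$ respectively. In terms of the covariance $\Sigma$ of $W$, we have $\Pi\Pi'=\Sigma_{AB}\Sigma_{BB}^{-1}\Sigma_{BA}\Sigma_{AA}^{-1}$. Its spectral radius is the largest squared canonical correlation of $W_A$ and $W_B$. This radius is at most the largest row sum, hence at most $r/r'$. □

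### A.3 Proof of Proposition 3

Constants here depend only on $d$. Put

$$N_t(r)=|\{j\in S:\rho_j\le r\}|,\qquad v(r)=N_t(r)(1+r)^{-d/2},\qquad a_j=(1+\rho_j)^{-d/2}.$$

**Case 1: $v(r)>\sqrt\varepsilon\Lambda$ for some $r\ge0$.** By symmetry, each $\ell_i=\sum_je^{-\|W_i-W_j\|^2/2}$ has the law of $\ell$. Partition $\mathbb R^d$ into cubes of diameter $1$. If $\ell_i\le\varepsilon\Lambda$, the cube containing $W_i$ holds at most $\sqrt e\,\varepsilon\Lambda$ of the points $W_j$.

For $M\ge1$, at most $CM^d(1+r)^{d/2}$ cubes meet the centered ball of radius $M\sqrt{1+r}$. So at most $CM^d(1+r)^{d/2}\varepsilon\Lambda$ indices $i$ have both $\ell_i\le\varepsilon\Lambda$ and $W_i$ in this ball. If $\rho_i\le r$, then $W_i$ lies outside the ball with probability at most $d/M^2$. Averaging over these $N_t(r)$ indices gives

$$\Pr(\ell\le\varepsilon\Lambda)\le CM^d\sqrt\varepsilon+d/M^2 .$$

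Taking $M=\varepsilon^{-1/(2d+4)}$ gives the bound $C\varepsilon^{1/(d+2)}$.

**Case 2: $v(r)\le\sqrt\varepsilon\Lambda$ for all $r\ge0$.** Put $b=2^d\sqrt\varepsilon\Lambda$. We may assume $4b\le\Lambda$, since otherwise $\varepsilon$ is bounded below. For every $r\ge0$,

$$\sum_{r\le\rho_j\le4r}a_j\le N_t(4r)(1+r)^{-d/2}\le2^dv(4r)\le b .\tag{4}$$

Let $\Lambda(r)=\sum_{\rho_j\le r}a_j$ and $K=\lfloor\log_4(\Lambda/b)\rfloor$. For $0\le k\le K$, let $r_k$ be the least $r\ge0$ with $\Lambda(r)\ge4^kb$. Minimality and (4) give $\Lambda(4r_k)\le4^kb+b\le2\cdot4^kb$. For $1\le k\le K$, define

$$A_k=\{j:4r_{k-1}<\rho_j\le r_k\},\qquad Y_k=\sum_{j\in A_k}e^{-\|W_j\|^2/2}.$$

Then $\mathbb EY_k\ge\Lambda(r_k)-\Lambda(4r_{k-1})\ge4^kb/2$. In particular $A_k$ is nonempty, so $r_k>4r_{k-1}$.

For $i,j\in A_k$, (N1) gives $\rho_{ij}\le2r_k$. Using (3) with $A=\{0,i\}$ and $X_0=0$, and then symmetry,

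$$\mathbb EY_k^2\le C\sum_{i,j\in A_k}a_i\big(a_j+(1+\rho_{ij})^{-d/2}\big)\le2C\Lambda(2r_k)^2\le8C(4^kb)^2 .$$

Since $b\le\frac12\mathbb EY_k$, the Paley–Zygmund inequality gives $\Pr(Y_k\ge b)\ge c$ for some $c\in(0,1)$.

For $k<l$, we have $\rho_j\le r_k$ on $A_k$ and $\rho_j\ge4^{l-k}r_k$ on $A_l$. By Lemma 9, linear functionals $\xi_k$ of $W_{A_k}$ and $\xi_l$ of $W_{A_l}$ have correlation at most $2^{-(l-k)}$ in absolute value. Hence $\operatorname{Var}\sum_k\xi_k\le3\sum_k\operatorname{Var}\xi_k$.

We now apply Theorem 1(i) of Chen et al. (2015). It states that if a centered Gaussian vector $(V_1,\dots,V_K)$ has covariance at most $s$ times its block diagonal, then $\mathbb E\prod_kF_k(V_k)\le\prod_k(\mathbb EF_k(V_k)^s)^{1/s}$ for all measurable $F_k\ge0$. Take $s=3$ and $F_k=\mathbf 1\{Y_k<b\}$. Since $b>\varepsilon\Lambda$,

$$\Pr(\ell\le\varepsilon\Lambda)\le\Pr(Y_k<b\text{ for all }k)\le(1-c)^{K/3}.$$

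Finally, $K\ge\log_4(2^{-d}\varepsilon^{-1/2})-1$, so this is at most $C\varepsilon^\alpha$. □

## B Proof of the resistance criterion

### B.1 Denominator and numerator

**Denominator.** For every density $p$, every $M\ge1$ and every $\varepsilon\in(0,1]$,

$$\Pr\nolimits_p([p]\le\varepsilon\Lambda)\le\Pr\nolimits_p(\|X_0\|>M)+C_dM^d\sqrt\varepsilon+C_d\varepsilon^{\alpha/2}.\tag{5}$$

To see this, let $h(x)=\sup_{\|y\|\le M}e^{-\|x-y\|^2/2}$. Then $\|h\|_1\le C_dM^d$, and $[h]\ge\ell$ whenever $\|X_0\|\le M$. By (1),

$$\Pr\nolimits_p\big([p]\le\sqrt\varepsilon[h]\big)=\frac1m\int[p]\,\mathbf 1\{[p]\le\sqrt\varepsilon[h]\}\,d\mathbb M\le\sqrt\varepsilon\,\|h\|_1 .$$

Proposition 3 bounds $\Pr(\ell\le\sqrt\varepsilon\Lambda)$, and (5) follows from a union bound.

**Numerator.** Let $f$ be standardized, and suppose that $g=fp$ lies in $L^1\cap L^2$. By (1) and Plancherel's theorem,

$$V:=\mathbb E_p\big[Z_f^2\,[p]\big]=\frac1m\int[g]^2d\mathbb M=\int g(X_0)[g]\,d\mathbb M=\sum_{j\in S}k(\rho_j),$$

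where

$$k(\rho)=(2\pi)^{-d}\int|\hat g(\omega)|^2e^{-\rho\|\omega\|^2/2}\,d\omega .$$

The function $k$ is positive and decreasing.

**Upper bound on the deficit.** Suppose in addition that $f$ is bounded and $\int\|x\||g|<\infty$. Since $\hat g(0)=0$, we have $|\hat g(\omega)|\le C\|\omega\|$. Together with $\hat g\in L^2$, this gives $k(\rho)\le C(1+\rho)^{-d/2-1}$, so $V\le C\Lambda\delta$. Splitting according to whether $[p]\le\varepsilon\Lambda$,

$$\mathbb E_pZ_f^2\le\|f\|_\infty^2\Pr\nolimits_p([p]\le\varepsilon\Lambda)+C\delta/\varepsilon .\tag{6}$$

**Lower bound on the deficit.** Let $p$ be bounded and let $f$ be any standardized function, so that $g\in L^1\cap L^2$. Jensen's inequality gives $Z_f^2\le\mathbb E_p[f(X_0)^2\mid\mathcal S]$. For $M>0$ and $n\ge1$, Lemma 8, applied conditionally on $X_0$, yields

$$V\le M\Lambda\,\mathbb E_pZ_f^2+\mathbb E_p\big[f(X_0)^2\,[p]\,\mathbf 1\{[p]>M\Lambda\}\big]\le\Lambda\big(M\,\mathbb E_pZ_f^2+C_{p,n}M^{-n}\big).$$

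Optimizing over $M$ gives

$$V/\Lambda\le C'_{p,n}\big(\mathbb E_pZ_f^2\big)^{n/(n+1)} .\tag{7}$$

We also record that, for every $r>0$, the definition of $\delta$ gives

$$\delta\le\frac{N_t(r)}\Lambda+\frac1{1+r}.\tag{8}$$

### B.2 Proof of Theorem 1

**(a)⇒(c).** First let $f$ be standardized, bounded, and supported on a bounded set on which $p$ is bounded. Combine (5) and (6). Take the limit along the sequence, then let $\varepsilon\to0$, and then let $M\to\infty$. This gives $\mathbb E_pZ_f^2\to0$. Multiples of such functions are dense among the centered functions in $L^2(p)$, and $f\mapsto Z_f$ is a linear contraction. So (c) follows from (2).

**(c)⇒(b).** Put $u=p/q$ and $Y=[p]/[q]=\mathbb E_q[u(X_0)\mid\mathcal S]$. Since $\mathbb E_p([p]/p(X_0))=m$, the loss $\mathcal L(p)$ is finite. By (1),

$$\mathcal L(q)-\mathcal L(p)=\mathrm{KL}(p\|q)-\mathbb E_p\log Y=\mathrm{KL}(p\|q)-\mathbb E_q[Y\log Y].\tag{9}$$

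Apply (c) to the density $q$, and approximate $u$ in $L^1(q)$ by bounded functions. This gives $\mathbb E_q|Y-1|\to0$. Moreover,

$$-1/e\le Y\log Y\le\mathbb E_q[(u\log u)(X_0)\mid\mathcal S].$$

Conditional expectations of a fixed integrable variable are uniformly integrable. Hence $\mathbb E_q[Y\log Y]\to0$.

**(b)⇒(d).** Take any bounded $p$, and let $q=(1+f)p$, where $f$ is centered and nonconstant with $|f|\le\frac12$. Then $1/Y=1+Z_f$ and $\mathbb E_pZ_f=0$, so

$$\mathbb E_p\log Y=\mathbb E_p[Z_f-\log(1+Z_f)]\ge\tfrac15\mathbb E_pZ_f^2 .$$

The left side tends to zero by (9), so $\operatorname{eff}(f)\to1$.

**(d)⇒(a).** Standardize $f$. By (2) and (7), $V/\Lambda\to0$. For fixed $r$, we have $V\ge k(r)N_t(r)$ with $k(r)>0$, so $N_t(r)/\Lambda\to0$. Now use (8) and let $r\to\infty$. □

### B.3 Proof of Theorem 2

**Part (i).** Standardize $f$. Taking $M=\varepsilon^{-1/(4d)}$ in (5) and using Markov's inequality gives

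$$\Pr\nolimits_p([p]\le\varepsilon\Lambda)\le C\varepsilon^{\alpha'},\qquad\alpha'=\min\{\alpha/2,\,1/(4d)\}.\tag{10}$$

The upper bound is (6) with $\varepsilon=\sqrt\delta$.

For the lower bound, $\hat g$ is continuously differentiable, and the covariance assumption says that $\nabla\hat g(0)\ne0$. So $|\hat g(\omega)|\ge c\|\omega\|$ for small $\omega$ in some open cone. Therefore $k(\rho)\ge c(1+\rho)^{-d/2-1}$ and $V\ge c\Lambda\delta$. Apply (7) with $n\ge1/\eta$.

**Part (ii).** Let $p=\mathcal N(0,I_d)$ and $H(t)=\mathcal L(p)=\mathbb E_p\log[p]-\mathbb E_p\log p(X_0)$. Lemma 8 and Jensen's inequality bound $\mathbb E_p\log([p]/\Lambda)$ from above, and (10) bounds it from below. Hence

$$|H(t)-\log\Lambda|\le C_d\qquad\text{for all }t>0 .\tag{11}$$

Write $W_j=\sqrt t\,\widetilde W_j$, where the law of $\widetilde W$ does not depend on $t$. We may differentiate under the expectation, because the derivative is locally dominated by a polynomial in Gaussian variables. Since $(X_0,X')$ is exchangeable,

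$$tH'(t)=-\tfrac12\mathbb E\langle X',X'-X_0\rangle=-\tfrac14\mathbb E\|X'-X_0\|^2=-\tfrac d2\,e(t).$$

Direct differentiation gives $t\,\partial_t\log\Lambda=-\frac d2(1-\delta(t))$. Subtract, integrate against $dt/t$, and use (11). □

## C Proof of the resistance-dimension theorem

All constants in this appendix are universal.

### C.1 Upper bound

The next lemma says that a pool of small resistance dimension makes little progress toward any prescribed point.

**Lemma 10.** *For every $x\in\mathbb R^d$ and $t>0$,*

$$\mathbb E\max_{j\in S}\big(2\langle x,W_j\rangle-\|W_j\|^2\big)\le C\,\frac Dd\,\|x\|^2 .$$

*Proof.* By rescaling $t$, assume $\|x\|=1$. Write $\zeta_j=2\langle x,W_j\rangle-\|W_j\|^2$. Since $\zeta_j\le1$, we may assume $D\le d/16$.

*Step 1: covering and suprema.* Consider points in a resistance ball of radius $r$ whose pairwise resistances exceed $\eta r$, where $\eta\le1$. By (N1), the balls of radius $\eta r/2$ around them are disjoint and lie in a ball of radius $2r$. So there are at most $N(2r)/N(\eta r/2)\le(8/\eta)^D$ such points. In the metric $\sqrt{\rho}$, any subset of a ball of radius $s$ therefore contains an $\epsilon s$-net of size at most $(8/\epsilon^2)^D$.

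Dudley's entropy bound and Gaussian concentration (Boucheron et al., 2013) now give a constant $C_0\ge1$ with the following property. For $i\in S$ and $s,u>0$, each of the inequalities

$$\max_{\rho_{ij}\le s^2}\langle x,W_j-W_i\rangle\le s(C_0\sqrt D+u),\qquad\max_{\rho_{ij}\le s^2}\|W_j-W_i\|\le s(C_0\sqrt d+u)\tag{12}$$

fails with probability at most $e^{-u^2/2}$. For the second inequality, index the process by $j$ and a unit vector. The unit sphere adds at most $d\log(3/\epsilon)$ to the metric entropy.

*Step 2: a shell stays away from the origin.* Let $A(s)=\{j:s<\sqrt{\rho_j}\le2s\}$ and $\epsilon_0=\min\{13^{-4},1/C_0\}$. We claim that for $\epsilon\le\epsilon_0$,

$$\Pr\Big(\min_{j\in A(s)}\|W_j\|\le\epsilon^2s\sqrt d\Big)\le\epsilon^{d/2}.\tag{13}$$

Choose an $\epsilon^2s$-net in $A(s)$ of size at most $(32\epsilon^{-4})^{d/16}$, and fix a net point $i$. By (12) with $u=\sqrt d/\epsilon$, all $j$ within $\epsilon^2s$ of $i$ satisfy $\|W_j-W_i\|\le2\epsilon s\sqrt d$, except with probability $e^{-d/(2\epsilon^2)}\le\epsilon^d$. Since $\rho_i>s^2$, the chi-square lower tail gives $\Pr(\|W_i\|\le3\epsilon s\sqrt d)\le(3\sqrt e\,\epsilon)^d\le(5\epsilon)^d$. By a union bound, the probability in (13) is at most

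$$2(5\epsilon)^d(32\epsilon^{-4})^{d/16}\le(13\epsilon^{3/4})^d\le\epsilon^{d/2}.$$

*Step 3: summing over shells.* For $k\ge0$, put

$$s_k=2^k\cdot8C_0\epsilon_0^{-4}\frac{\sqrt D}d,\qquad\epsilon_k=\min\Big\{\epsilon_0,\Big(\frac2{s_k\sqrt d}\Big)^{1/2}\Big\}.$$

By (12), the indices with $\sqrt{\rho_j}\le s_0$ contribute at most $Cs_0\sqrt D\le C'D/d$ to $\mathbb E\max_j\zeta_j$.

Let $F_k$ be the event in (13) for $(s_k,\epsilon_k)$. We have $\epsilon_k=\epsilon_0$ for at most $C\log(2d)$ values of $k$, after which $\epsilon_k$ decays geometrically. So $\sum_k\Pr(F_k)\le C\log(2d)\,\epsilon_0^{d/2}\le C'/d$. As $\zeta_j\le1$, these events contribute at most $C'/d$.

Now suppose that $F_k$ does not occur, and let $j\in A(s_k)$. If $\epsilon_k<\epsilon_0$, then $\|W_j\|>2$, so $\zeta_j<0$. If $\epsilon_k=\epsilon_0$, then $\|W_j\|^2>\epsilon_0^4s_k^2d=8C_02^ks_k\sqrt D$. By (12), $\max_{j\in A(s_k)}\langle x,W_j\rangle\le2s_k(C_0\sqrt D+u_k)$, where $\Pr(u_k>u)\le e^{-u^2/2}$. Hence $\zeta_j\le4s_k(u_k-2^k)$. The total contribution of these terms is at most

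$$\sum_{k\ge0}4s_k\,\mathbb E(u_k-2^k)_+\le\sum_{k\ge0}4s_ke^{-4^k/2}\le Cs_0\le C'D/d .\qquad□$$

*Proof of Theorem 5(i).* Suppose first that $\mathbb E\|X_0\|^2=\infty$. The functions $f_M(x)=\min\{\|x\|,M\}$ satisfy $\mathcal E(f_M)\le\frac12\mathbb E\max_j\|W_j\|^2$ and $\operatorname{Var}_pf_M\to\infty$. So $\gamma=0$.

Otherwise translate $p$ to have mean zero, and put $\Delta=X'-X_0$. Since $X'\sim p$, we have $\mathbb E\|\Delta\|^2=-2\mathbb E\langle X_0,\Delta\rangle$. The vector $\Delta$ is one of the $W_j$, and $W$ is independent of $X_0$. Lemma 10 with $x=-2X_0$ gives

$$\mathbb E\|\Delta\|^2=\mathbb E\big[2\langle-2X_0,\Delta\rangle-\|\Delta\|^2\big]\le4C\frac Dd\,\mathbb E\|X_0\|^2 .$$

The left side equals $2\sum_{a=1}^d\mathcal E(x_a)$. So some coordinate function has efficiency at most $2CD/d$. □

### C.2 Lower bound

*Proof of Theorem 5(ii).* Let $r$ attain the maximum in Definition 4. Let $T$ be a maximal subset of $\{j\in S:R_{0j}\le2r\}$ with pairwise resistances greater than $r$. The balls of radius $r$ around $T$ cover this set, so $n:=|T|\ge2^D\ge2$. Also $r<R_{ij}\le4r$ for distinct $i,j\in T$. Choose

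$$t=\frac{\log n}{4\lambda rd}.$$

*Step 1: restriction to $T$.* For $A\subseteq S$, define

$$\mathcal E_A(f)=\int\min_{a\in\mathbb R}\frac1{|A|}\sum_{j\in A}p(X_j)\big(f(X_j)-a\big)^2\,d\mathbb M .$$

By (1), $\mathcal E=\mathcal E_S$. The uniform law on $S$ is the average, over $\sigma\in\Gamma$, of the uniform laws on $\sigma T$. A minimum of an average is at least the average of the minima, and $\mathbb M$ is $\Gamma$-invariant. Hence

$$\mathcal E(f)\ge\mathcal E_T(f)=\frac1{2n}\int\sum_{k,j\in T}\frac{p(X_k)p(X_j)}{\sum_{i\in T}p(X_i)}\big(f(X_k)-f(X_j)\big)^2d\mathbb M .$$

This is the Dirichlet form of the following $p$-reversible kernel $P$. From $x$, choose $k\in T$ uniformly, draw the field on $T$ pinned at $X_k=x$, and resample with weights proportional to $p(X_j)$. Let $\nu_x$ be the law of $(k,(X_j)_{j\in T\setminus\{k\}})$.

*Step 2: nearby points generate similar negatives.* Given $k$, the negatives are Gaussian with mean $(x,\dots,x)$. In each coordinate, their precision matrix is $1/t$ times the Laplacian of $c^T$ with row and column $k$ deleted. The entries of this reduced Laplacian sum to $\deg_k=\sum_{j\ne k}c^T_{kj}$. Foster's identity gives $\sum_k\deg_k\le2n/r$, so

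$$\mathrm{KL}(\nu_x\|\nu_y)=\frac1n\sum_{k\in T}\frac{\deg_k\|x-y\|^2}{2t}\le\frac{\|x-y\|^2}{tr}.$$

By Pinsker's inequality, $\|\nu_x-\nu_y\|_{\rm TV}\le1/8$ whenever $\|x-y\|\le h:=\sqrt{2tr}/8$.

*Step 3: the kernel often moves.* Under $\nu_x$, put $v_j=X_j-x$ and $\Sigma^\pm=\sum_{j\ne k}p(x\pm v_j)$. The Hessian bound and the AM–GM inequality give

$$p(x+v)+p(x-v)\ge2p(x)e^{-\lambda\|v\|^2/2}.$$

By Markov's inequality, the average of $\|v_j\|^2$ over $j\ne k$ is at most $8trd$ with probability at least $1/2$. On that event, Jensen's inequality gives

$$\Sigma^++\Sigma^-\ge2p(x)(n-1)e^{-4\lambda trd}=2p(x)\frac{n-1}n\ge p(x).$$

Since $\Sigma^+$ and $\Sigma^-$ have the same law, the event $F=\{\sum_{j\ne k}p(X_j)\ge p(x)/2\}$ satisfies $\nu_x(F)\ge1/4$.

Let $\|x-y\|\le h$, and assume without loss of generality that $p(y)\le p(x)$. The common part of $\nu_x$ and $\nu_y$ gives $F$ mass at least $1/8$. On $F$, each of the two chains selects a negative with probability at least $1/3$, and the selected negative has the same conditional law for both. Therefore

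$$\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-\tfrac1{24}.\tag{14}$$

*Step 4: conductance.* Let $0<p(A)\le1/2$, and define

$$A_1=\{x\in A:P(x,A^c)<\tfrac1{48}\},\qquad A_2=\{x\notin A:P(x,A)<\tfrac1{48}\},\qquad A_3=(A_1\cup A_2)^c .$$

Reversibility gives $\int_AP(x,A^c)\,p(dx)\ge p(A_3)/96$. If $p(A_1)<p(A)/2$ or $p(A_2)<p(A^c)/2$, then $p(A_3)\ge p(A)/2$. Otherwise, (14) gives $\operatorname{dist}(A_1,A_2)\ge h$, and isoperimetry gives $p(A_3)\ge\psi h\,p(A)/2$. So the conductance of $P$ is at least $\min\{1,\psi h\}/192$.

By Cheeger's inequality, a reversible kernel with conductance $\Phi$ has spectral gap at least $\Phi^2/8$ (Lawler & Sokal, 1988). With Step 1, this gives $\gamma\ge c\min\{1,\psi^2tr\}$. Finally, $tr\ge D\log2/(4\lambda d)$. □

## D Derivation of the examples

**Anchor.** Here $R_{0j}=2$ for $j\ne0$. So $D=\log_2m$ and

$$\delta=\frac{1+J(1+2t)^{-d/2-1}}{1+J(1+2t)^{-d/2}} .$$

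This tends to zero exactly when $t\to\infty$ and $J(1+2t)^{-d/2}\to\infty$.

**Tori.** Let $|j|$ denote graph distance from $0$. Uniformly in $n$, we have $R_{0j}\asymp\log(1+|j|)$ on $\mathbb Z_n^2$, and $R_{0j}\le C_k$ on $\mathbb Z_n^k$ for $k\ge3$ (Levin & Peres, 2017, Chapter 10). In the second case, $\delta\ge1/(1+C_kt)$.

On $\mathbb Z_n^2$, the count $N_t(r)$ stays bounded for fixed $r$, while $\Lambda\ge n^2(1+Ct\log n)^{-d/2}\to\infty$. So $\delta\to0$ by (8). Moreover, $N(c\log n)\le9n$ and $N(C\log n)=n^2$ for suitable constants. These two radii differ by a bounded number of doublings, so $D\asymp\log n$.

**Cycle.** Index the vertices by $-m/2<j\le m/2$. Then $R_{0j}=|j|(m-|j|)/m$, which lies in $[|j|/2,|j|]$ and tends to $|j|$ as $m\to\infty$. Hence

$$\frac{N(2r)}{N(r)}\le\frac{2\lfloor4r\rfloor+1}{2\lfloor r\rfloor+1}\le7,$$

and $D\le3$. For $d\le2$, Fatou's lemma gives $\Lambda\to\infty$, while $N_t(r)$ stays bounded. So $\delta\to0$ by (8). For $d\ge3$, dominated convergence gives

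$$\delta\to\delta_\infty(t):=\frac{\sum_{j\in\mathbb Z}(1+t|j|)^{-d/2-1}}{\sum_{j\in\mathbb Z}(1+t|j|)^{-d/2}}>0 .$$

This completes the proof of Corollary 6. □

*Proof of Corollary 7.* Comparing the sums with integrals shows that $\delta_\infty(t)\to1-2/d$ as $t\to0$. Theorem 2(ii) and bounded convergence then give the second claim.

For the first claim, fix $k$. The nondegenerate Gaussian vector $(W_j)_{0<|j|\le k}$ converges in total variation to $(B_j)_{0<|j|\le k}$, because its covariance converges. Also,

$$\mathbb E\sum_{|j|>k}q(X_j)\le\sum_{|j|>k}(\pi t|j|)^{-d/2}$$

uniformly in $J$, and the same bound holds for the walk. Since $d\ge3$, the right side vanishes as $k\to\infty$. So $[q]$ converges in law to $\sum_{j\in\mathbb Z}q(X_0+B_j)$. Finally, $\log q(X_0)\le\log[q]\le[q]$, and $[q]$ is bounded in $L^2$ by Lemma 8, because $\Lambda$ is bounded. Hence $\log[q]$ is uniformly integrable, and its expectation converges. □
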